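# Pseudo-Dimension Does Not Control Offline Reinforcement Learning With State-Dependent Action Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** For finite function classes, offline reinforcement learning is sample efficient under realizability, Bellman completeness and concentrability. We show that this guarantee does not extend to classes of finite pseudo-dimension. With a value class and a helper class of pseudo-dimension $d$, concentrability $C$ and $A$ actions, every algorithm needs $\Omega\big(Cd\log A/((1-\gamma)^2\epsilon^2)\big)$ samples in the worst case. For large $A$, the minmax estimator matches this bound up to an absolute constant. With infinitely many actions, there is one pair of classes of pseudo-dimension at most 14 for which no sample size suffices. We identify the class of maxima over feasible actions as the object that decides learnability. We also prove a lower bound exponential in the horizon when a single class is closed under the Bellman operator and the data cover all reachable states and their optimal actions.

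**INDEX TERMS** Minimax lower bounds, offline reinforcement learning, statistical learning.

## I. INTRODUCTION

Offline reinforcement learning (ORL) computes a policy from logged transitions, for systems where experiments are costly or unsafe. Its basic guarantee has three hypotheses. A class $\mathcal F$ contains the optimal Q function, a helper class $\mathcal G$ contains the Bellman backups of $\mathcal F$, and the data cover every policy. For finite classes, the minmax estimator [2] then needs a number of samples proportional to $\log(|\mathcal F||\mathcal G|)$ [3], [4]. Xi and Xie [5] showed that the horizon dependence in [4] is optimal.

The passage from finite classes to VC-type dimensions is often treated as standard (see [4]), although the survey [7] notes that it is not well understood. The difficulty is that the regression targets contain the maximum $V_f(s)=\max_{a\in\Gamma(s)}f(s,a)$ over the feasible actions. Antos, Munos and Szepesvári [6] observed that, with infinitely many actions, the class of these maxima can be far richer than $\mathcal F$. They therefore restricted the maximization to a policy class. Other analyses use finitely many actions [8] or regularity in the action [12]. Regatti and Gupta [1] treat general state-dependent action sets by assuming that three loss classes built from $V_f$ have finite pseudo-dimension.

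Is such an assumption needed, or would a better algorithm get by with the pseudo-dimensions of $\mathcal F$ and $\mathcal G$? A failure of uniform convergence does not answer this question. Multiclass learning [13] and stochastic convex optimization [14] both contain learnable problems where uniform convergence fails. The known impossibility results for ORL do not answer it either, since they drop completeness [9], [10] or cover only one policy [11].

We show that the assumption is needed.

1. No algorithm has a guarantee in terms of the pseudo-dimensions of $\mathcal F$ and $\mathcal G$ alone. The exact price of $A$ actions is a factor $\log A$ (Theorems 1 and 2).
2. The obstruction is present for every class whose maxima have infinite fat-shattering dimension, and only for those classes (Theorem 3).
3. It persists, as an exponential lower bound, when $\mathcal G=\mathcal F$ and the data are generated by running the behavior policy from the start state (Theorem 4). Here coverage takes a weaker form, which large action sets at reachable states make unavoidable.

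### A. WHERE THE NUMBER OF ACTIONS MATTERS

In fleet rebalancing, one of the applications in [1], a joint action assigns a task to each of $m$ vehicles. Then $\log A$ is proportional to $m$. In torque control and bidding, the feasible sets are infinite.

The hard classes in Theorem 1 are very simple. They are built from constants on a few known sets and the indicator of one action. The difficulty comes from which actions are available in which states.

### B. NOTATION

We write $\mathrm U(E)$ for the uniform distribution on a finite set $E$, $\mathrm{TV}$ for total variation distance, and $\|\cdot\|_{2,\mu}$ for the $L_2(\mu)$ norm. The symbols $c_0,c_1,\dots$ denote positive absolute constants. We use the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

## II. PROBLEM FORMULATION

Consider an MDP $(\mathcal S,\mathcal A,R,P,\gamma)$ with initial distribution $\eta$. The feasible actions at $s$ form a set $\Gamma(s)$, and $\mathcal B=\{(s,a):a\in\Gamma(s)\}$. Rewards lie in $[0,1]$, so values lie in $[0,H]$, where $H=1/(1-\gamma)$. For $f:\mathcal B\to\mathbb R$, put

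$$V_f(s)=\max_{a\in\Gamma(s)}f(s,a),\qquad (\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}V_f(s').$$

Let $V_{\mathcal F}=\{V_f:f\in\mathcal F\}$, and let $\pi_f$ be greedy for $f$. The optimal Q function $Q^*$ is the fixed point of $\mathcal T$. The *loss* of a policy $\pi$ is $v^*-v^\pi$, where $v^\pi$ is its expected discounted return from $\eta$. A distribution on $\mathcal B$ is *admissible* if it is the law of the state-action pair at some time, under some possibly non-stationary policy started from $\eta$.

### A. DATA COLLECTION POLICY AND ORL PROBLEM

The dataset $D$ consists of $n$ i.i.d. tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, $r_i=R(s_i,a_i)$ and $s_i'\sim P(s_i,a_i)$. Write $\mu=\mu_{\mathcal S}\times\pi_b$, where $\pi_b$ is the behavior policy. We call $\mu$ *stationary* if $s_i'$ also has law $\mu_{\mathcal S}$. References [3]–[5] allow any $\mu$, while [1] takes it to be stationary. We treat both cases.

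A *problem* is a tuple $(\mathcal B,\gamma,\eta,\mathcal F,\mathcal G)$, where $\mathcal F$ and $\mathcal G$ are classes of functions from $\mathcal B$ to $[0,H]$. A *learner* knows the problem and maps $D$, possibly at random, to any stationary randomized policy. The minmax estimator is the learner that returns $\pi_{\hat f}$, where

$$\hat f\in\arg\min_{f\in\mathcal F}\ \sup_{g\in\mathcal G}\big[\mathcal L_D(f,f)-\mathcal L_D(g,f)\big],\tag{1}$$

$$\mathcal L_D(g,f)=\frac1n\sum_{i=1}^n\big(g(s_i,a_i)-r_i-\gamma V_f(s_i')\big)^2 .$$

### B. KEY DIFFICULTIES AND SOLUTION APPROACH

The lower bound of Foster et al. [9] hides the reachable states among unreachable ones that look the same. Completeness normally defeats this device. The backup of a wrong candidate separates the two kinds of states, and a small class $\mathcal G$ cannot contain all such separations.

We use two groups of states with different rewards, of which only one contains reachable states. In that group, every backup is constant, so completeness reveals nothing. In the other group, the reward difference is offset by a single valuable action that is available slightly more or less often than the rest. To find the reachable group, the learner must detect this one anomalous action among $A$ actions.

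**TABLE 1.** Samples needed for loss $\epsilon H$ under realizability, completeness and concentrability. Confidence factors are omitted.

| Work | Capacity assumption | Sample complexity |
|---|---|---|
| [4] | Finite classes | $O(CH^2\log(\lvert\mathcal F\rvert\lvert\mathcal G\rvert)/\epsilon^2)$ |
| [5] | Two functions, constant $C$ | $\Omega(H^2/\epsilon^2)$ |
| [1] | Pseudo-dimension of derived loss classes | $\tilde O(\epsilon^{-4})$ |
| This paper | Pseudo-dimension $d$, and $A\ge CH/\epsilon$ actions | $\Theta(CH^2d\log A/\epsilon^2)$ |
| This paper | Pseudo-dimension 14, infinitely many actions | Infinite |

### C. PRELIMINARIES

A class *shatters* points $z_1,\dots,z_m$ if there are levels $t_i$ for which the vectors $(\mathbf 1\{f(z_i)>t_i\})_i$ take all $2^m$ values. It *$\alpha$-shatters* them if there are levels such that, for every $\sigma\in\{\pm1\}^m$, some $f$ satisfies $\sigma_i(f(z_i)-t_i)\ge\alpha$ for all $i$. The largest such $m$ are the pseudo-dimension $\mathrm{Pdim}$ and the fat-shattering dimension $\mathrm{fat}_\alpha$, respectively.

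Let $\mathcal N(u,\mathcal H)$ be the supremum, over finitely supported distributions $Q$, of the $L_1(Q)$ covering number of $\mathcal H$ at radius $u$. We use two facts about $[0,1]$-valued classes and $0<u<1$.

- If $\mathrm{Pdim}(\mathcal H)\le d$, then $\mathcal N(u,\mathcal H)\le e(d+1)(2e/u)^d$ [15].
- For absolute constants $c,c'$, we have $\mathcal N(u,\mathcal H)\le(2/u)^{c\,\mathrm{fat}_{c'u}(\mathcal H)}$ [16].

## III. ASSUMPTIONS AND MAIN RESULTS

*Assumption 1 (Regularity):* $\mathcal B$ is a compact subset of a Euclidean space. The reward and all functions in $\mathcal F\cup\mathcal G$ are continuous, and $P$ is weakly continuous.

*Assumption 2 (Concentrability):* Every admissible $\nu$ satisfies $\nu\le C\mu$.

*Assumption 3 (Realizability and completeness):* $Q^*\in\mathcal F$ and $\mathcal T\mathcal F\subseteq\mathcal G$.

These are the hypotheses of [1] with zero approximation error and without the assumption on derived classes. Compactness of $\mathcal B$ makes $\Gamma$ upper hemicontinuous.

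An *instance* of a problem is a triple $(R,P,\mu)$ satisfying Assumptions 1–3. Let $n^*(\epsilon,C)$ be the least $n$ for which some learner has expected loss at most $\epsilon H$ on every instance. Define $n^*_{\rm st}(\epsilon,C)$ in the same way, using only instances with stationary $\mu$.

**Theorem 1 (Lower bound):** Let $\gamma\in[\frac12,1)$, $C\ge20$, $d\ge14$, $0<\epsilon\le10^{-5}$ and $A\in\{3,4,\dots,\infty\}$. There is a problem with at most $A$ actions, $\mathcal F\subseteq\mathcal G$ and $\mathrm{Pdim}(\mathcal G)\le d$ for which

$$n^*(\epsilon,C)\ \ge\ c_0\,\frac{CH^2\,d\log A}{\epsilon^2}.$$

There is also such a problem for which

$$n^*_{\rm st}(\epsilon,C)\ \ge\ c_0\,\frac{CH\min\{C,H\}\,d\log A}{\epsilon^2}.$$

Both bounds hold even if the learner is given $\pi_b$.

The case $A=\infty$ deserves a separate statement.

**Corollary 1 (Impossibility):** For each $\gamma\in[\frac12,1)$ there is a fixed problem with $\mathrm{Pdim}(\mathcal F),\mathrm{Pdim}(\mathcal G)\le14$ with the following property. For every $n$ and every learner, some instance with $C=20$ and stationary $\mu$ has expected loss greater than $10^{-5}H$.

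The next result shows that Theorem 1 is sharp. It also gives the $\epsilon^{-2}$ rate left open in [1]. Its proof uses standard tools, and related fast rates appear in [8].

**Theorem 2 (Upper bound):** Let $\mathcal N(u)$ be the largest of $\mathcal N(uH,\mathcal F)$, $\mathcal N(uH,\mathcal G)$ and $\mathcal N(uH,V_{\mathcal F})$. Under Assumptions 1–3, if $\hat f$ solves (1) to within $uH^2$, then

$$\mathbb E\big[v^*-v^{\pi_{\hat f}}\big]\le c_1H^2\sqrt{C\Big(\frac{\log 2\mathcal N(u)}{n}+u\Big)}.$$

If $\mathcal F$ and $\mathcal G$ have pseudo-dimension at most $d\ge1$, and each state has at most $A\ge2$ actions, then for $\epsilon\le\frac12$,

$$n^*(\epsilon,C)\le c_2\,\frac{CH^2d}{\epsilon^2}\log\frac{ACH}{\epsilon}.$$

Theorem 1 concerns a worst-case class. We now turn to an arbitrary one. Let $\mathcal B_0$ be a compact set of state-action pairs, and let $\mathcal H$ be a class of continuous functions from $\mathcal B_0$ to $[0,1]$.

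*Definition 1:* A problem is an *$M$-cell extension* of $\mathcal H$ if $\mathcal B$ is partitioned into $M$ cells, one of which is $\mathcal B_0$, and every function in $\mathcal F\cup\mathcal G$ has the form

$$\ell+\tfrac H4\,h\,\mathbf 1_{\mathcal B_0},\qquad h\in\mathcal H,\quad \ell\text{ constant on each cell}.\tag{2}$$

Thus an extension adds only $M$ real parameters to $\mathcal H$.

**Theorem 3 (Characterization):** Suppose that $\mathrm{fat}_\alpha(\mathcal H)<\infty$ for all $\alpha>0$. The following are equivalent.

1. For all $M,C,\gamma,\epsilon$, the quantity $n^*(\epsilon,C)$ is bounded uniformly over the $M$-cell extensions of $\mathcal H$ with discount $\gamma$.
2. $\mathrm{fat}_\alpha(V_{\mathcal H})<\infty$ for all $\alpha>0$.

The same equivalence holds for $n^*_{\rm st}$.

In Theorem 1, the helper class is larger than $\mathcal F$, and the large action sets lie at states that no policy reaches. Assumption 2 forces both features (Section V-A). The last result removes both. It requires coverage of all reachable states and of their optimal actions, which is compatible with large action sets everywhere.

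**Theorem 4 (One closed class, on-policy data):** Let $L\ge4$ be an integer and $\gamma=1-1/L$. There are a finite $\mathcal B$, a start state, a policy $\pi_b$, a class $\mathcal F$ with $\mathrm{Pdim}(\mathcal F)\le10L+2$, and a family of MDPs, each of which has these properties:

1. $Q^*\in\mathcal F$ and $\mathcal T\mathcal F\subseteq\mathcal F$.
2. $\mu$ is stationary and is the long-run occupation measure of $\pi_b$ from the start state.
3. The state marginal of every admissible distribution is at most $16L(L+1)\mu_{\mathcal S}$.
4. Wherever $\mu_{\mathcal S}(s)>0$, the policy $\pi_b$ takes an optimal action with probability at least $1/(2L)$.

Every learner that is given $\pi_b$ and at most $2^L$ samples has expected loss at least $10^{-3}$ on some member of the family.

### 1) DEPENDENCE ON THE ACTION SET

For $A\ge CH/\epsilon$, Theorems 1 and 2 determine the worst-case $n^*$ up to an absolute constant, jointly in $C$, $H$, $d$, $A$ and $\epsilon$. They do the same for $n^*_{\rm st}$ if also $C\ge H$. In particular, the number of actions is not absorbed by the concentrability coefficient.

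### 2) DEPENDENCE ON THE FUNCTION CLASS

Under the four properties in Theorem 4, a number of samples polynomial in $L$, $1/\epsilon$ and $\log|\mathcal F|$ suffices (Appendix C). Replacing $\log|\mathcal F|$ by pseudo-dimension therefore turns a polynomial guarantee into an exponential lower bound.

## IV. PROOFS OF THE MAIN RESULTS

### A. PROOF OUTLINE

Subsection IV-B converts a detection problem for a class of maxima into an ORL problem. Subsection IV-C shows that a good policy solves the detection problem. Theorems 1 and 3 follow by choosing the detection problem. Theorem 4 uses a second construction. Theorem 2 is proved in Appendix B.

Both constructions use the hiding device of [9], in the following form.

**Lemma 1 (Hidden blocks):** Fix disjoint finite sets of states, called *groups*. Split each group, independently and uniformly at random, into blocks of prescribed sizes, each at least $N\ge2n$. Suppose that the dataset can be generated in two steps:

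1. Draw the tuples with each grouped state replaced by the name of its block, from a law that does not depend on the split.
2. Draw these states independently and uniformly from their blocks.

The *type* of a tuple is the tuple with each grouped state replaced by the name of its group. For two such models with the same groups, the total variation distance between the datasets is at most that between the sequences of types, plus $4n^2/N$.

The proof is in Appendix A.

### B. FROM DETECTION TO OFFLINE REINFORCEMENT LEARNING

Fix $\gamma\ge\frac12$. Let $Z$ be the set of states occurring in a compact set $\mathcal B_0$. The construction takes the following inputs:

- continuous functions $h_k:\mathcal B_0\to[0,1]$, indexed by $k\in\mathcal K$;
- a law $\rho_0$ on $Z$, with $m_k=\mathbb E_{\rho_0}V_{h_k}$;
- a number $\tau>0$ and laws $\rho_k^\theta\ll\rho_0$, for $\theta=\pm1$;
- a number $\lambda\in[1/H,1]$.

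We require

$$\mathbb E_{\rho_k^\theta}V_{h_k}=m_k+\theta\tau,\qquad m_k\le\frac1{\lambda H},\qquad \xi:=\frac{\gamma H\tau}{16}\le\frac1{64}.\tag{3}$$

**States.** Add the following to $Z$:

- a start state $o$ and a twin $\bar o$, each with actions $0$ and $1$;
- single-action states $w$, $\top$ and $\bot$;
- groups $Y,X_+,X_-,W$ of single-action states, of sizes $4N,2N,2N,2N$.

Put $X=X_+\cup X_-$. Give each $z\in Z$ one extra action $\star$.

An MDP is specified by a sign $\theta$, an index $k$, and marked sets $Y^\circ\subset Y$, $X^\circ\subset X_\theta$ and $W^\circ\subset W$, each of size $N$. In this subsection we subtract $\frac12$ from all rewards and $H/2$ from all values. Define

$$u=\frac{\gamma^2\xi}{1-\gamma^4}\mathbf 1\{\theta=1\},\qquad x=\theta\xi+\gamma^2u,\qquad y=\frac{\gamma\lambda u-1/2}{1-\gamma+\gamma\lambda}.$$

Table 2 gives the MDP and a function $f_{\theta,k}$.

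**TABLE 2.** Entries separated by a semicolon correspond to each other.

| Pairs | Reward | Next state | $f_{\theta,k}$ |
|---|---|---|---|
| $(o,0)$ and $(\bar o,0)$ | $0$ | same state | $\gamma u$ |
| $(o,1)$; $(\bar o,1)$ | $0$ | $\mathrm U(Y^\circ)$; $\mathrm U(Y\setminus Y^\circ)$ | $\gamma^2x$ |
| $Y^\circ$; $Y\setminus Y^\circ$ | $0$ | $\mathrm U(X^\circ)$; $\mathrm U(X\setminus X^\circ)$ | $\gamma x$ |
| $X^\circ$; $X_\theta\setminus X^\circ$ | $\theta\xi$ | $\mathrm U(W^\circ)$; $\rho_0$ | $x$ |
| $X_{-\theta}$ | $-\theta\xi$ | $\frac12\mathrm U(W\setminus W^\circ)+\frac12\rho_k^\theta$ | $x$ |
| $W^\circ$; $W\setminus W^\circ$ | $0$ | $o$; $\bar o$ | $\gamma u$ |
| $w$ and all $(z,\star)$ | $-\frac12$ | $\bar o$ with probability $\lambda$, else $w$ | $y$ |
| $\top$ | $\frac12$ | $\top$ | $H/2$ |
| $\bot$ | $-\frac12$ | $\bot$ | $-H/2$ |
| $\mathcal B_0$ | $f_{\theta,k}/H$ | $\top$ with probability $\frac12+f_{\theta,k}/H$, else $\bot$ | $\gamma u+\frac H4(h_k-m_k)$ |

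Since $0\le u\le\xi H$, we have $|f_{\theta,k}|\le H/2$. All rewards and probabilities are therefore valid.

**Classes.** The ten rows partition $\mathcal B$ into ten cells, and this partition does not depend on $\theta$, $k$ or the marks. Let $\mathcal F=\{f_{\theta,k}:\theta=\pm1,\ k\in\mathcal K\}$. Let $\mathcal G$ consist of all functions of the form (2), with $h\in\{h_k\}$, whose values lie in the allowed range. Then $\mathcal F\subseteq\mathcal G$.

To make the problem independent of $N$, place each group among the isolated points of its own copy of $\{0,1,\frac12,\frac13,\dots\}$. The unused points belong to the same cell and have the reward and transition law of an unmarked member of the group. They are never entered and carry no data. With the cells placed apart, Assumption 1 holds: the reward, kernel and functions are continuous on $\mathcal B_0$ and locally constant elsewhere.

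**Data.** The behavior policy is uniform at $o$ and $\bar o$, and takes $\star$ on $Z$. Assign weights as follows:

- weight $1$ to each of $(o,0)$ and $(o,1)$;
- weight $3$ to each of $(\bar o,0)$ and $(\bar o,1)$;
- weight $1/N$ to each state of $Y\cup X\cup W$.

The total is 18. In the *stationary version*, also put the measure $\rho_0+\rho_k^\theta$ on $Z\times\{\star\}$ and weight $2(1-\lambda)/\lambda$ on $w$. The total is then $18+2/\lambda$. In either version, assume that the total is at most $C$, raise it to $C$ by adding weight at $\top$, and divide by $C$ to obtain $\mu$.

**Lemma 2:** Assumptions 2 and 3 hold, with $Q^*=f_{\theta,k}$. In the stationary version, $\mu$ is stationary.

*Proof:* Take any $f=f_{\theta',k'}\in\mathcal F$, with constants $u',x',y'$. By the choice of $u'$,

$$V_f(o)=V_f(\bar o)=\max\{\gamma u',\ \gamma^2\theta'\xi+\gamma^4u'\}=u'.$$

Since $\lambda\le1-\gamma+\gamma\lambda\le2\lambda$, condition (3) gives

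$$y'\le\gamma u'-\frac1{4\lambda}\le\gamma u'-\frac H4m_{k'}.$$

So the action $\star$ does not affect the maximum on $Z$, and

$$V_f=\gamma u'+\tfrac H4\big(V_{h_{k'}}-m_{k'}\big)\ \text{ on }Z,\qquad\mathbb E_{\rho_0}V_f=\gamma u'.\tag{4}$$

By (4), $\mathcal Tf$ equals $\theta\xi+\gamma^2u'$ on both $X^\circ$ and $X_\theta\setminus X^\circ$. It is constant on each of the other eight cells outside $\mathcal B_0$, because $V_f$ is constant on each of $\{o,\bar o\}$, $Y$ and $X$, and the remaining rows have a single transition law. On $\mathcal B_0$ it equals $f_{\theta,k}/H+\gamma f_{\theta,k}=f_{\theta,k}$. Hence $\mathcal Tf\in\mathcal G$.

Now let $f=f_{\theta,k}$. On $X_{-\theta}$, equations (3) and (4) give

$$\mathcal Tf=-\theta\xi+\gamma^2u+\frac\gamma2\cdot\frac H4\,\theta\tau=\theta\xi+\gamma^2u=x.$$

In the other rows, $\mathcal Tf=f$ follows from the preceding computations and the definition of $y$. Thus $f=Q^*$.

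From $o$, only $o$ and the three marked sets are reachable. An admissible distribution is a multiple of the uniform distribution on each marked set. Each marked set, and each pair at $o$, has $\mu$-mass $1/C$. This proves Assumption 2.

For stationarity, we compare inflows with weights. The inflow is $1+1=2$ at $o$ and $3+1+2=6$ at $\bar o$. It is $1/N$ at each state of $Y\cup X\cup W$, the measure $\rho_0+\rho_k^\theta$ on $Z$, and $(1-\lambda)2/\lambda$ at $w$. These equal the weights, and $\top$ is absorbing. ∎

Finally, take $J$ disjoint copies of the construction, each with its own parameters. Let $\eta$ be uniform on the copies of $o$, give each copy $\mu$-mass $1/J$, and use the product classes. Lemma 2 continues to hold with the same $C$.

### C. A GOOD POLICY SOLVES THE DETECTION PROBLEM

Define

$$\chi^\theta_{kk'}=\mathbb E_{\rho_0}\Big[\Big(\frac{d\rho_k^\theta}{d\rho_0}-1\Big)\Big(\frac{d\rho_{k'}^\theta}{d\rho_0}-1\Big)\Big].$$

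**Lemma 3:** Let $k,k'$ be independent and uniform on a finite subset of $\mathcal K$. Suppose that, for both signs $\theta$,

$$\mathbb E_{k,k'}\Big(1+\frac{2\chi^\theta_{kk'}}{CJ}\Big)^n\le\frac54.\tag{5}$$

Then, in either version, every learner with $n$ samples has expected loss at least $H\xi/320$ on some instance.

*Proof:* Take $N=40n^2$. Draw the sign, index and marks of every copy independently and uniformly. Fix one copy, and condition on the signs and indices of the others.

Consider the law of a tuple's type within this copy. From $Y$, the next group is $X_+$ or $X_-$ with equal probability. From $W$, the next state is $o$ or $\bar o$ with equal probability. From $X_i$, the centered reward is $i\xi$, and the successor lies in $W$ or $Z$ with equal probability. None of this depends on $(\theta,k)$.

The only dependence comes from draws from $\rho_k^\theta$. They occur as successors of $X_{-\theta}$ and, in the stationary version, as first states of tuples. A tuple needs such a draw with probability at most $\omega=2/(CJ)$.

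We can therefore generate a type from an auxiliary variable that is blank with probability $1-\omega$ and is otherwise drawn from $\rho_k^\theta$. The kernel that does so is independent of $k$. Replacing $\rho_k^\theta$ by $\rho_0$ produces a reference law of types that is the same for both signs.

For $n$ auxiliary variables, averaged over $k$, the second moment of the likelihood ratio against their reference law is the left side of (5). So, for each sign, the types are within total variation distance $\frac14$ of the reference. By Lemma 1, the datasets under the two signs are within $\frac12+\frac1{10}=\frac35$ of each other. The learned policy consequently takes the suboptimal action at $o$ with expected probability at least $\frac12(1-\frac35)=\frac15$.

That action has gap $\gamma^2\xi$ if $\theta=-1$, and gap $(1-\gamma)u\ge\gamma^2\xi/4$ if $\theta=1$. Both are at least $\xi/16$. Every policy returns to $o$ within four steps, so its discounted number of visits is at least $1/(1-\gamma^4)\ge H/4$.

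The loss of a policy is the expected discounted sum of its gaps. The expected loss in this copy is thus at least $\frac15\cdot\frac\xi{16}\cdot\frac H4$. Averaging over the copies completes the proof. ∎

### D. PROOF OF THEOREM 1

Suppose first that $A<\infty$, and put $K=A-2$. Let $Z=\{0,1\}^K$ and

$$\mathcal B_0=\{(z,0):z\in Z\}\cup\{(z,1/k):z_k=1\},\qquad h_k(z,a)=\mathbf 1\{a=1/k\}.$$

Then $V_{h_k}(z)=z_k$. This class is an analogue of the first Cantor class from multiclass learning [13]. Including $\star$, there are $A$ actions.

**Pseudo-dimension.** A set shattered by one copy of $\mathcal G$ has at most one point in each of the nine cells other than $\mathcal B_0$. On $m$ points of $\mathcal B_0$, the functions $h_k$ have at most $m+1$ restrictions. For each restriction, varying the added constant gives at most $m+1$ patterns. Shattering requires $2^m\le(m+1)^2$, so $m\le5$. Hence $\mathrm{Pdim}(\mathcal G)\le14J$, and we take $J=\lfloor d/14\rfloor$.

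**Parameters.** For general $\mu$, take $1/\lambda=H$. For stationary $\mu$, take $1/\lambda=\min\{H,C/20\}$, so that $18+2/\lambda\le C$. Set

$$p=\frac1{2\lambda H},\qquad\xi=640\epsilon,\qquad\tau=\frac{16\xi}{\gamma H}.$$

Then $\xi\le\frac1{64}$ and $\tau\le32\xi/H\le\frac1{2H}\le p\le\frac12$.

Under $\rho_0$, let the coordinates of $z$ be independent Bernoulli$(p)$ variables. Under $\rho_k^\theta$, change the mean of coordinate $k$ to $p+\theta\tau$. Condition (3) holds with $m_k=p$.

**Detection.** By independence, $\chi^\theta_{kk'}=0$ for $k\ne k'$. Also $\chi^\theta_{kk}=\tau^2/(p(1-p))\le2\tau^2/p$. The left side of (5) is therefore at most

$$1+\frac1K\Big[\exp\Big(\frac{4n\tau^2}{pCJ}\Big)-1\Big].$$

It follows that (5) holds whenever

$$n\le\frac{CJH}{8192\,\lambda\,\xi^2}\log\Big(1+\frac K4\Big).\tag{6}$$

For such $n$, Lemma 3 gives expected loss at least $2\epsilon H$. Since $J\ge d/28$ and $\log(1+K/4)\ge\frac15\log A$, the two choices of $\lambda$ give the two bounds. The policy $\pi_b$ is the same in all instances, so revealing it changes nothing.

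For $A=\infty$, take $Z=\{0,1\}^{\mathbb N}$, embedded in $\mathbb R$ as the Cantor set, and $\mathcal K=\mathbb N$. The set $\mathcal B_0$ is compact. Each $h_k$ is continuous because $1/k$ is an isolated action. This defines one fixed problem. Given any $n$, choose $K$ large enough for (6), and apply Lemma 3 to the indices $\{1,\dots,K\}$. ∎

### E. PROOF OF THEOREM 3

Suppose that statement 2 holds. For two functions of the form (2),

$$|V_f-V_{f'}|\le\|\ell-\ell'\|_\infty+\tfrac H4|V_h-V_{h'}|\,\mathbf 1_Z .$$

The constants in $\ell$ lie in $[-H/4,H]$. By the covering bound from [16], $\mathcal N(u)$ is bounded in terms of $u$, $M$ and $\mathcal H$ alone. Theorem 2 gives statement 1, and also its version for $n^*_{\rm st}\le n^*$.

Conversely, suppose that $\mathrm{fat}_\alpha(V_{\mathcal H})=\infty$ for some $\alpha>0$. By the pigeonhole principle, for every $m$ there are $\alpha$-shattered states $z_1,z_1',\dots,z_m,z_m'$ whose levels lie in an interval of length $\alpha$. For each $k\in\{\pm1\}^m$, we can then choose $h_k\in\mathcal H$ with

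$$k_j\big(V_{h_k}(z_j)-V_{h_k}(z_j')\big)\ge\alpha\qquad(j\le m).$$

Let $\Delta_k\ge\alpha/2$ be half the average of the left side over $j$. Take $\gamma=\lambda=\frac12$, $C=22$, $J=1$ and $\tau=\min\{\alpha/2,1/4\}$. Put $\beta_k=\tau/\Delta_k\le1$.

We use the paired perturbation from uniformity testing [18]. Let $\rho_0$ be uniform on the $2m$ states. Let $\rho_k^\theta$ have density $1+\theta\beta_kk_j$ at $z_j$ and $1-\theta\beta_kk_j$ at $z_j'$. Then (3) holds, and

$$|\chi^\theta_{kk'}|=\beta_k\beta_{k'}\frac{|\langle k,k'\rangle|}m\le\frac{|\langle k,k'\rangle|}m .$$

For fixed $n$, the left side of (5) tends to 1 as $m\to\infty$, by the law of large numbers and bounded convergence. So, for every $n$, Lemma 3 gives a 10-cell extension on which the expected loss is at least $H\tau/5120$, with stationary $\mu$. This loss does not depend on $n$. Statement 1 therefore fails for both $n^*_{\rm st}$ and $n^*$. ∎

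### F. PROOF OF THEOREM 4

We first build a layered chain, following the pattern of the constructions in [9], [10], which do not satisfy completeness. We then add state-dependent actions that make the class complete while revealing almost nothing. It suffices to treat $n=2^L$. Put $\alpha=1/L$, $N=32n^2$ and $K=4^{n+3}$.

**1) The base chain.** Layer 0 is the start state $o$. For $1\le t\le L$, layer $t$ contains states $\mathsf g_t$ and $\mathsf b_t$, and a group $X_t$ of $LN$ states, of which $N$ are marked. Every state has actions $0$ and $1$. For a sign $\theta$, define

$$\varphi_\theta(\mathsf g_t)=1,\qquad\varphi_\theta(\mathsf b_t)=0,\qquad\varphi_\theta=\tfrac12+\theta\delta_t\ \text{ on }X_t,$$

where $\delta_t=\frac14(1-\alpha)^{2(L-t)}$. Let $B_t(q)$ be the law that gives probability $q$ to $\mathsf g_t$ and $1-q$ to $\mathsf b_t$. Layer $L$ returns to $o$. The other transitions, for $1\le t<L$, are in Table 3. The numbers $p_t$ are chosen below.

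**TABLE 3.** Transitions of the base chain.

| State | Action 1 | Action 0 |
|---|---|---|
| $o$ | $\mathrm U(X_1)$ | $B_1(\frac12)$ |
| $\mathsf b_t$ | $\mathsf b_{t+1}$ | $\mathsf b_{t+1}$ |
| $\mathsf g_t$ | $\mathsf g_{t+1}$ | uniform unmarked state of $X_{t+1}$ with probability $p_t$, else $\mathsf g_{t+1}$ |
| marked in $X_t$ | $B_{t+1}(\frac12+\theta\delta_t)$ | $\mathsf b_{t+1}$ |
| unmarked in $X_t$ | uniform marked state of $X_{t+1}$ with probability $1-\alpha$, else $B_{t+1}(\frac12-\theta(1-\alpha)\delta_{t+1})$ | $\mathsf b_{t+1}$ |

On layers $1,\dots,L-1$, let $\psi_\theta(s,a)=\mathbb E[\varphi_\theta(s')\mid s,a]$. On layer $L$, let $\psi_\theta(s,a)=\varphi_\theta(s)$. The identity $\delta_t=(1-\alpha)^2\delta_{t+1}$ has two consequences.

- **(a)** We have $\psi_\theta(s,1)=\varphi_\theta(s)\ge\psi_\theta(s,0)$, and $\psi_\theta$ does not depend on the marks.
- **(b)** From a uniform state of $X_t$, the probabilities of moving to $X_{t+1}$, $\mathsf g_{t+1}$ and $\mathsf b_{t+1}$ do not depend on $\theta$. Indeed, under action 1 the coefficient of $\theta$ in the probability of $\mathsf g_{t+1}$ is $\alpha\delta_t-\alpha(1-\alpha)^2\delta_{t+1}=0$.

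**2) The behavior policy.** Let $\pi_b$ take action 1 with probability $\frac18$ at $o$, with probability $\kappa=\alpha/(2(1-\alpha)^2)$ on the groups, and with probability $\frac12$ elsewhere. Otherwise it takes action 0. Put $x_t=2^{-t-2}$. Let $G_t$ be the probability that one pass through the layers visits $\mathsf g_t$, and define recursively

$$p_t=2(1-\alpha)x_{t+1}/G_t .$$

By induction, a pass visits $X_t$ with probability $x_t$, and the visited state is uniform. Indeed, the marked part of $X_{t+1}$ receives mass $x_t\kappa(1-\alpha)^2=\alpha x_{t+1}$, and the unmarked part receives $G_tp_t/2=(1-\alpha)x_{t+1}$.

By (b), $G_t$ and $p_t$ do not depend on $\theta$. Moreover, $G_t\ge\frac7{16}-\sum_{j\ge2}x_j=\frac5{16}$, so $p_t\le8x_{t+1}\le\frac12$. A pass visits $\mathsf b_t$ with probability at least $\frac7{16}$.

**3) State-dependent actions.** A *key* is an element of $\{\pm1\}\times\{1,\dots,K\}$. Replace each state $s\ne o$ by pairs $(s,z)$, where the *tag* $z$ is a set of keys. Set $\Gamma(s,z)=\{0,1\}\cup z$. For a key $k$ with sign $\theta'$, define

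$$\phi_k(s,z,a)=\begin{cases}\psi_{\theta'}(s,a),&a\in\{0,1\},\\ (2-\varphi_{\theta'}(s))\,\mathbf 1\{a=k\},&a\text{ a key}.\end{cases}$$

Since $0\le\varphi_{\theta'}\le1$, property (a) gives

$$V_{\phi_k}(s,z)=\begin{cases}\varphi_{\theta'}(s),&k\notin z,\\2-\varphi_{\theta'}(s),&k\in z.\end{cases}\tag{7}$$

Each MDP has a secret key $k^*$ with sign $\theta$. A *standard tag* omits $k^*$ and contains each other key independently with probability $\frac12$. Before layer $L$, the transitions are as follows.

- Actions 0 and 1 follow the base chain and draw an independent standard tag.
- A key other than $k^*$ leads to $\mathsf b_{t+1}$ with a standard tag.
- The key $k^*$ leads to $\mathsf b_{t+1}$ with a standard tag, to which $k^*$ is added with probability $1-\varphi_\theta(s)/2$.

The reward is $\phi_{k^*}/2$ on layer $L$ and zero elsewhere.

**4) The class is closed.** Let $\mathcal F$ consist of the $[0,H]$-valued functions that have the form $\beta\phi_k+c$ on each layer $t\ge1$. Here $\beta\ge0$, $c$ and $k$ may depend on the layer, and the two values at $o$ are arbitrary.

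Suppose that $f=\beta\phi_k+c$ on layer $t+1$, where $1\le t<L$.

- If $k=k^*$, then (7) and the transition rules give $\mathcal Tf=\gamma(\beta\phi_{k^*}+c)$ on layer $t$.
- If $k\ne k^*$, the next tag contains $k$ with probability $\frac12$, independently of the next base state. The two cases in (7) average to 1, so $\mathcal Tf$ is the constant $\gamma(\beta+c)$ on layer $t$.

On layer $L$, we have $\mathcal Tf=\phi_{k^*}/2+\gamma V_f(o)$. Hence $\mathcal T\mathcal F\subseteq\mathcal F$.

Backward induction from layer $L$ also shows that $Q^*$ equals $\frac12\gamma^{L-t}\phi_{k^*}$ plus a constant on layer $t$. Thus $Q^*\in\mathcal F$, and

$$Q^*(o,1)-Q^*(o,0)=\tfrac12\theta\gamma^L\delta_1,\qquad\tfrac12\gamma^L\delta_1\ge\tfrac12\cdot\tfrac14\cdot\tfrac1{4e^2}>\tfrac1{240}.\tag{8}$$

On $m$ points of one layer, the functions $\phi_k$ have at most $2(m+1)$ restrictions. Each restriction and the constants span a space of dimension at most two. By Sauer's lemma, this space produces at most $1+m+\binom m2$ patterns. For $m=11$ the total is at most $24\cdot67<2^{11}$. Therefore $\mathrm{Pdim}(\mathcal F)\le10L+2$.

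**5) Coverage.** Let $\mu$ be the average of the $L+1$ layer distributions under $\pi_b$. Then property 2 holds. No policy started at $o$ ever finds $k^*$ available. By (a), action 1 is optimal at every reachable state other than $o$. This and the choice of $\pi_b$ give property 4.

Under any policy, a pass visits the unmarked part of $X_t$ with probability at most $8x_t$. It therefore visits the marked part with probability at most $16x_t$. Within each part the state is uniform, and its tag is an independent standard tag. Comparing with step 2, the density ratio in each layer is at most $16L$. Averaging over the layers gives property 3.

**6) Indistinguishability.** Draw $k^*$ and the marks uniformly, and apply Lemma 1 to the base coordinates. Apart from tags, the law of a type depends on $\theta$ only through the reward on $X_L$, by (b) and step 2. Some tuple starts in $X_L$ with probability at most $nx_L=\frac14$.

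The data contain at most $2n$ standard tags, which are independent of the base coordinates. Compare them with uniformly random sets of keys. For one tag, the likelihood ratio is $2\cdot\mathbf 1\{k^*\notin z\}$. Its second moment is 2, and its cross moment for two distinct keys is 1. For either sign, the mixture over $k^*$ thus has

$$\chi^2\le(4^n-1)/K\le\tfrac1{64}.$$

The tags under the two signs are therefore within total variation distance $\frac18$ of each other.

By Lemma 1, the datasets are within $\frac14+\frac18+\frac18=\frac12$ of each other. The learned policy takes the wrong first action with expected probability at least $\frac14$. By (8), its expected loss is at least $1/960$. ∎

## V. DISCUSSION

### A. WHEN PSEUDO-DIMENSION DOES SUFFICE

Two special cases explain the form of Theorem 1.

First, suppose that Assumption 2 holds and $\mathcal T\mathcal F\subseteq\mathcal F$. Fitted Q iteration can use a fresh batch at each step, as in [19]. Each step is then a well-specified regression over $\mathcal F$ with a fixed target, so the capacity of $V_{\mathcal F}$ never enters. Corollary 1 thus separates a closed class from a class with a helper, although the two have similar guarantees when the classes are finite.

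Second, suppose that Assumption 2 holds and that $\mu$ is both stationary and a mixture of admissible distributions. Then $\mu_{\mathcal S}\times\pi\le C\mu$ for every deterministic policy $\pi$. At almost every state, each feasible action has behavior probability at least $1/C$, so there are at most $C$ actions. Theorem 2 applies with $A=C$.

Large action sets at the states of such data therefore require weaker coverage. Theorem 4 shows that, once only optimal actions need to be covered, closure no longer rescues pseudo-dimension.

### B. SCOPE OF THE LOWER BOUNDS

Classes with small covers in the supremum norm are unaffected, since $\|V_f-V_{f'}\|_\infty\le\|f-f'\|_\infty$. The action set in Theorem 4 is finite but doubly exponential in $L$, so that theorem mainly concerns infinite action spaces.

All the lower bounds use independent transitions. We do not settle the case of whole trajectories. For stationary data with $C<H$, our upper and lower bounds also differ by a factor $H/C$.

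## VI. CONCLUSION

With state-dependent action sets, the pseudo-dimensions of the value class and helper class do not bound the sample complexity of offline reinforcement learning. This remains true under exact realizability, exact completeness and constant concentrability. A capacity condition on the maxima $V_{\mathcal F}$ is necessary for every algorithm, in the sense of Theorem 3. When there are many actions, the minmax estimator pays the smallest possible worst-case price for them.

## APPENDIX A: PROOF OF LEMMA 1

Condition on the outcome of the first generation step. At most $2n$ grouped states are then drawn. Two of them coincide with probability at most $\binom{2n}2/N\le2n^2/N$.

After averaging over the split, their law is invariant under permutations within each group. Conditional on no coincidence, they are therefore uniformly distributed over distinct choices from the indicated groups.

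Each dataset is thus within $2n^2/N$ of the image of its types under one common kernel, which fills in uniformly random distinct states. A common kernel cannot increase total variation distance. ∎

## APPENDIX B: PROOF OF THEOREM 2

Write $\mathbb P_n$ and $\mathbb P$ for empirical and population means. We use the offset argument of [17].

**Lemma 4:** Let $\mathcal E$ be a class of $[-1,1]$-valued functions that is separable in the supremum norm, and let $0<c\le\frac12$. Then

$$\mathbb E\sup_{e\in\mathcal E}\Big[|(\mathbb P_n-\mathbb P)e|-c(\mathbb P_n+\mathbb P)e^2\Big]\le\frac{\log2\mathcal N(u,\mathcal E)}{cn}+4u .$$

*Proof:* Introduce an independent copy of the sample and swap corresponding points at random. The left side is then at most

$$2\,\mathbb E\sup_e\Big[\Big|\frac1n\sum_i\sigma_ie_i\Big|-c\,\mathbb P_ne^2\Big],$$

where the $\sigma_i$ are independent random signs and $e_i$ is the value of $e$ at the $i$th sample point. Passing to an empirical $u$-cover changes the supremum by at most $2u$. For each element of the cover and each sign,

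$$\mathbb E_\sigma\exp\Big(\pm2c\sum_i\sigma_ie_i-2c^2\sum_ie_i^2\Big)\le1.$$

The expected maximum over the cover is therefore at most $\log(2\mathcal N(u,\mathcal E))/(2cn)$. ∎

Divide all rewards and values by $H$. For $f\in\mathcal F$ and $g\in\mathcal F\cup\mathcal G$, put

$$e_{g,f}=\big(g-r-\gamma V_f(s')\big)^2-\big(\mathcal Tf-r-\gamma V_f(s')\big)^2 .$$

Then $|e_{g,f}|\le1$, $\mathbb Pe_{g,f}=\|g-\mathcal Tf\|_{2,\mu}^2$ and $\mathbb Pe_{g,f}^2\le4\,\mathbb Pe_{g,f}$. The function $e_{g,f}$ is 2-Lipschitz in each of $g$, $\mathcal Tf\in\mathcal G$ and $V_f$. Hence the class $\mathcal E$ of these functions satisfies $\mathcal N(6u,\mathcal E)\le2\mathcal N(u)^3$. It is separable by Assumption 1.

Apply Lemma 4 to $\mathcal E$ with $c=\frac1{32}$, and to $\{e^2:e\in\mathcal E\}$ with $c=\frac12$. Call the two suprema $\Xi_1$ and $\Xi_2$. Since $e^4\le e^2$, we have $\mathbb P_ne^2\le3\mathbb Pe^2+2\Xi_2$. With $\Xi=\Xi_1+\Xi_2/16$, it follows that

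$$|(\mathbb P_n-\mathbb P)e|\le\tfrac12\mathbb Pe+\Xi\quad(e\in\mathcal E),\qquad\mathbb E\,\Xi\le c_3\Big(\frac{\log2\mathcal N(u)}n+u\Big).$$

The objective in (1) equals $\mathbb P_ne_{f,f}-\inf_{g\in\mathcal G}\mathbb P_ne_{g,f}$. Taking $g=\mathcal Tf$ shows that it is at least $\frac12\|f-\mathcal Tf\|_{2,\mu}^2-\Xi$. At $f=Q^*$ it is at most $\Xi$. In the original units,

$$\|\hat f-\mathcal T\hat f\|_{2,\mu}^2\le H^2(4\Xi+2u).\tag{9}$$

Let $d^\pi$ be the normalized discounted occupation measure of $\pi$. Telescoping, as in [4], gives $v^\pi-\mathbb E_\eta V_f=H\,\mathbb E_{d^\pi}[\mathcal Tf-V_f]$. Since $V_f\ge f$, with equality at greedy actions,

$$v^*-v^{\pi_f}\le H\big(\mathbb E_{d^{\pi^*}}[\mathcal Tf-f]+\mathbb E_{d^{\pi_f}}[f-\mathcal Tf]\big).\tag{10}$$

By Assumption 2, the right side is at most $2H\sqrt C\,\|f-\mathcal Tf\|_{2,\mu}$. Together with (9) and Jensen's inequality, this proves the first claim.

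With at most $A$ actions per state, $|V_f(s)-V_{f'}(s)|$ is at most $A$ times the average of $|f-f'|$ over $\Gamma(s)$. The covering bound from [15] then gives $\mathcal N(u)\le e(d+1)(2eA/u)^d$. Taking $u$ to be a small multiple of $\epsilon^2/(CH^2)$ proves the second claim. ∎

## APPENDIX C: FINITE CLASSES UNDER THE COVERAGE OF THEOREM 4

Let $\mathcal F=\mathcal G$ be finite and let $\pi_b$ be known. Assume property 1 of Theorem 4, property 3 with a constant $C_{\mathcal S}$, and property 4 with a probability $\kappa$.

Call $s$ *bad for $f$* if $\pi_b$ gives the maximizers of $f(s,\cdot)$ probability less than $\kappa$. Solve (1) over those $f$ for which no sampled state $s_i$ is bad. The function $Q^*$ qualifies, so (9) holds with $u=0$ and $\mathcal N(0)\le|\mathcal F|$. A union bound gives

$$\mathbb E\,\mu_{\mathcal S}(\text{bad for }\hat f)\le\frac{1+\log|\mathcal F|}{n}.$$

At states that are not bad, choose the greedy policies of $\hat f$ and $Q^*$ to be $\pi_b$ conditioned on the maximizers. Then (10) bounds the loss by

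$$2H\sqrt{C_{\mathcal S}/\kappa}\ \|\hat f-\mathcal T\hat f\|_{2,\mu}+H^2C_{\mathcal S}\,\mu_{\mathcal S}(\text{bad for }\hat f).$$

Thus $O\big(C_{\mathcal S}H^2\log(2|\mathcal F|)/(\kappa\epsilon^2)\big)$ samples give expected loss at most $\epsilon H$.
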